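# OPTIMAL WORST-AGENT RATE FOR MULTI-AGENT NONSMOOTH CONVEX OPTIMIZATION WITH COUPLED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

This paper studies how fast every one of $N$ agents can be made nearly optimal at a common multiplier in nonsmooth convex optimization with coupled inequality and affine equality constraints. The local sets, subgradients, constraint values and an optimal multiplier are bounded, and the constraint residual is measured per agent. For the average agent, $K$ rounds of subgradient calls give error $O(1/\sqrt K)$. For the worst agent, we prove the lower bound $\Omega(\sqrt{\ln\min\{N,K\}/K})$, using large local dimension and polylogarithmically many constraints. It holds for all randomized algorithms, even with free communication. We then give a distributed algorithm that attains this order on every connected undirected graph, once $K$ exceeds a graph-dependent threshold. The constants in both bounds are absolute. An example shows that the output of distributed dual averaging has no worst-agent rate uniform in $N$.

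*Keywords:* distributed optimization, coupled constraints, lower bound, approximate subgradient, multi-agent networks

*Classification:* 90C25, 68W15, 68Q17

## 1. INTRODUCTION

In multi-agent optimization with coupled constraints, the agents share resources and a Lagrange multiplier serves as the price. At an exact primal-dual solution, each decision is optimal for its owner at that price, so nobody has a reason to deviate. The approximate version of this condition, in which every component is $\varepsilon$-optimal, is classical in monotropic programming [14].

Convergence rates, however, are usually proved for aggregate quantities. For instance, [9] obtained the rate $O(\ln K/\sqrt K)$ for a dual subgradient method, and [10] obtained a non-ergodic $O(1/\sqrt K)$ rate. For affine coupling, [18, 19] established optimal complexities in the smooth strongly convex case, and [18] also treated nonsmooth objectives. Tu and Liang [16] handled nonsmooth inequality and affine equality constraints together by applying dual averaging [12] to a variational inequality. They proved an $O(1/\sqrt K)$ bound on a merit function of the whole network, which matches the classical order for nonsmooth minimization.

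An aggregate bound allows the entire error to fall on a few agents. An average error of $O(1/\sqrt K)$ gives only $O(N/\sqrt K)$ for the worst agent, or $O(K^{-1/4})$ if dissatisfied agents re-optimize afterwards. We ask how far the guarantee of [16] can be strengthened to one for every agent. To our knowledge, the optimal rate for this criterion has not been determined before.

Several of our tools are known. Chains of hidden random directions are standard in parallel lower bounds [4, 11]. Aggregate subgradients go back to bundle methods [8], and the Lipschitz behavior of approximate subdifferentials was studied in [6]. Our algorithm also uses the Laplacian decoupling of [16], a penalized allocation similar to [13], the primal-dual step of [3, 17], and Halpern's anchoring [5]. We analyze the anchoring through consecutive differences, as in [2, 15].

In this paper, we determine the worst-agent rate under the bounds of Assumption 3.1. With $\nu=\min\{N,K\}$, the contributions are the following.

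- We prove that every randomized algorithm with $K$ oracle rounds has worst-agent gap $\Omega(\sqrt{\ln\nu/K})$ on some high-dimensional problem with $O(\ln^2(NK))$ linear constraints. Hence no bound $C/\sqrt K$ with $C$ independent of $N$ is possible.
- We give a lazy update of approximate subgradients that uses one oracle call per step and satisfies an exact cocoercivity inequality between consecutive points.
- With this update, we design a distributed algorithm whose worst-agent gap is $O(\sqrt{\ln\nu/K})$ for all $K$ above an explicit threshold. The graph enters only through the threshold.

Section 2 collects preliminaries, and Section 3 defines the problem and the accuracy measure. Section 4 proves the three theorems. Section 5 gives the example concerning dual averaging, and Section 6 concludes.

## 2. MATHEMATICAL PRELIMINARIES

This section fixes notation and records the standard facts used later.

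### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $P_X$ for the Euclidean projection onto $X$. For $\boldsymbol v=\mathrm{col}\{v_1,\dots,v_N\}$, let

$$\|\boldsymbol v\|_\infty=\max_i\|v_i\|,\qquad \mathrm{av}(\boldsymbol v)=\frac1N\sum_iv_i,\qquad \boldsymbol v^\perp=\mathrm{col}\{v_i-\mathrm{av}(\boldsymbol v)\}_{i=1}^N .$$

An $N\times N$ matrix $A$ acts blockwise on such vectors, and $\|A\|_\infty$ is its largest absolute row sum. If $A$ is symmetric, then $\|A\|_\infty$ bounds its operator norm for both $\|\cdot\|$ and $\|\cdot\|_\infty$.

### 2.2. Optimization and probability

Let $\phi$ be convex on a convex set $X$. A vector $s$ is a *$\delta$-subgradient* at $y\in X$, written $s\in\partial_\delta\phi(y)$, if

$$\phi(y')\ge\phi(y)+\langle s,y'-y\rangle-\delta,\qquad\forall y'\in X.$$

The case $\delta=0$ defines $\partial\phi(y)$.

**Lemma 2.1.** ([1, Theorem 3.2]) Let $X$ be a closed convex subset of the unit ball containing $0$, and let the subgradients used have norm at most $G$. Run the projected subgradient method from $0$ with stepsize $1/(G\sqrt K)$. The average of the first $K$ points minimizes $\phi$ to within $G/\sqrt K$.

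**Lemma 2.2.** ([7]) If $b$ is uniform on $\{\pm m^{-1/2}\}^m$ and $\|u\|\le2$, then $\Pr(|\langle b,u\rangle|\ge t)\le2e^{-mt^2/8}$ for $t>0$.

### 2.3. Graph theory

Let $L$ be the Laplacian of a connected undirected graph with $N\ge2$ nodes and weights $a_{ij}\geq 0$, scaled so that $\|L\|_\infty\le1/4$. Let $L^\dagger$ be its Moore–Penrose inverse and $\rho_2$ its smallest positive eigenvalue. Then $L^\dagger L\boldsymbol v=\boldsymbol v^\perp$, and $\tau:=\|L^\dagger\|_\infty$ satisfies

$$4\le1/\rho_2\le\tau\le(1+\ln N)/\rho_2 .\tag{1}$$

The last inequality follows by integrating $\|e^{-tL}-\frac1N\mathbf 1\mathbf 1^\top\|_\infty\le\min\{2,\sqrt Ne^{-\rho_2t}\}$ over $t\ge0$. For the complete graph with $a_{ij}=1/(8N)$, we have $\tau\le16$.

The diameter is at most $\tau/4$. Indeed, the vector $\boldsymbol v$ of distances from any node has $\|L\boldsymbol v\|_\infty\le1/8$, so $\|\boldsymbol v^\perp\|_\infty\le\tau/8$.

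## 3. PROBLEM FORMULATION

As in [16], the agents solve

$$\min_{\boldsymbol x\in\boldsymbol\Omega}\ f(\boldsymbol x):=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^Ng_i(x_i)\le\mathbf 0_p,\quad\sum_{i=1}^Nh_i(x_i)=\mathbf 0_q,\tag{2}$$

where $\boldsymbol\Omega=\Omega_1\times\dots\times\Omega_N$. Put $\theta_i=\mathrm{col}\{g_i,h_i\}$ and $\bar\theta(\boldsymbol x)=\frac1N\sum_i\theta_i(x_i)$.

**Assumption 3.1.**

1) Each $\Omega_i$ is a compact convex subset of the unit ball containing $0$. The function $f_i$ and the components of $g_i$ are convex, $h_i$ is affine, and $\|\theta_i\|\le1$ on $\Omega_i$.

2) At $x\in\Omega_i$, the oracle of agent $i$ returns $f_i(x)$, $\theta_i(x)$, a subgradient $f_i'(x)$, and a matrix $\theta_i'(x)$. The rows of $\theta_i'(x)$ are subgradients of the components of $g_i$ and gradients of those of $h_i$. Both $f_i'(x)$ and $\theta_i'(x)$ have norm at most $1$.

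3) Problem (2) has a solution $\boldsymbol x^*$ with a Lagrange multiplier $\lambda^*$ such that $\|\lambda^*\|\le1/2$.

4) The communication graph is as in Section 2.3.

The numerical constants only fix the units. Any known finite bounds can be reduced to them by translation and scaling.

Define

$$\hat\Theta=\{\lambda\in\mathbb R^p_{\ge0}\times\mathbb R^q:\|\lambda\|\le1\},\qquad\sigma(y)=\max_{\mu\in\hat\Theta}\langle\mu,y\rangle,\qquad\mathcal L_i(x,\lambda)=f_i(x)+\langle\lambda,\theta_i(x)\rangle .$$

Thus $\sigma(y)$ is the distance from $y$ to $\mathbb R^p_{\le0}\times\{\mathbf 0_q\}$. For $(\boldsymbol x,\lambda)\in\boldsymbol\Omega\times\hat\Theta$, consider the nonnegative quantities

$$\Delta_i=\mathcal L_i(x_i,\lambda)-\min_{x\in\Omega_i}\mathcal L_i(x,\lambda),\qquad\Delta_0=\sigma(\bar\theta(\boldsymbol x))-\langle\lambda,\bar\theta(\boldsymbol x)\rangle .$$

Here $\Delta_i$ is what agent $i$ gains by deviating at price $\lambda$, and $\Delta_0$ measures feasibility and complementarity. The *average gap* and the *worst-agent gap* are

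$$\mathcal G(\boldsymbol x,\lambda)=\Delta_0+\frac1N\sum_{i=1}^N\Delta_i,\qquad\mathcal W(\boldsymbol x,\lambda)=\Delta_0+\max_{1\le i\le N}\Delta_i .\tag{3}$$

The first is the usual saddle-point gap divided by $N$. Dual averaging [12], run centrally in the norm $(\|\boldsymbol x\|^2/N+\|\lambda\|^2)^{1/2}$, achieves $\mathcal G=O(1/\sqrt K)$ with an absolute constant. We have $\mathcal G\le\mathcal W\le N\mathcal G$.

**Lemma 3.2.** Under Assumption 3.1 3), $\sigma(\bar\theta(\boldsymbol x))\le2\mathcal G$ and $|f(\boldsymbol x)-f(\boldsymbol x^*)|\le N\mathcal G$.

P r o o f. Let $E=(f(\boldsymbol x)-f(\boldsymbol x^*))/N$. Weak duality gives $\mathcal G\ge E+\sigma(\bar\theta)$. Since $2\lambda^*\in\hat\Theta$, we also have $E\ge-\langle\lambda^*,\bar\theta\rangle\ge-\sigma(\bar\theta)/2$. Both claims follow. □

## 4. MAIN RESULTS

We begin with the lower bound. We then introduce the lazy update and use it to obtain a matching algorithm. Throughout, $N,K\ge2$ and $\nu=\min\{N,K\}$.

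### 4.1. Lower bound

A *$K$-round algorithm* knows all data except the functions $f_i$. In each round it calls every agent's oracle once, and after $K$ rounds it outputs $\boldsymbol x\in\boldsymbol\Omega$. Its choices may depend on a random seed and on all earlier answers of all agents.

**Theorem 4.1.** For all $N,K\ge2$ and every randomized $K$-round algorithm, there is a problem satisfying Assumption 3.1 on which, with probability at least $1/2$,

$$\min_{\lambda\in\hat\Theta}\mathcal W(\boldsymbol x,\lambda)\ge\frac1{5000}\sqrt{\frac{\ln\nu}K}.$$

The problem has $O(\ln^2(NK))$ linear equality constraints, no inequality constraints, and local dimension polynomial in $K$ and $\ln N$.

P r o o f. *Step 1: construction.* Let

$$J=1+\lfloor\tfrac14\log_{64}\nu\rfloor,\qquad M=64\lceil K/J\rceil,\qquad\varepsilon=M^{-1/2},\qquad\zeta=\varepsilon/(2M).$$

Then $J\le64^{J-1}\le\nu^{1/4}$ and

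$$\tfrac1{12}\sqrt{J/K}\le\varepsilon\le\tfrac18\sqrt{J/K}.\tag{4}$$

Choose disjoint groups of agents $I_1,\dots,I_J$ of sizes $N_j=64^{J-j}\lfloor N/(2\cdot64^{J-1})\rfloor$. These sizes sum to at most $N$. Since $N\ge2\cdot64^{J-1}$,

$$N_j\ge N/(4K^{1/4})\ge\varepsilon N.\tag{5}$$

Set $m=\lceil512\ln(16NJ(K+1))\rceil$ and $m'=\lceil32\zeta^{-2}\ln(8NJM(K+1))\rceil$. Each agent has a variable $x=(u,v,y)$, where $u,v\in\mathbb R^m$ and $y=(y^{(1)},\dots,y^{(M)})\in(\mathbb R^{m'})^M$. Its local set is given by $\|u\|\le2$, $\|v\|\le1$, $\|y\|\le2$.

For $j\le J$ and $t\le M$, draw *hidden vectors* $b_j\in\{\pm m^{-1/2}\}^m$ and $e_{j,t}\in\{\pm m'^{-1/2}\}^{m'}$ independently and uniformly. Define

$$\varphi_j(v,y)=\max\Big\{\max_{1\le t\le M}\big(-\langle e_{j,t},y^{(t)}\rangle-t\zeta\big),\ -\varepsilon(1+\langle b_j,v\rangle)\Big\},$$

$$F_1=\varphi_1,\qquad F_j(u,v,y)=\max\big\{0,\ \varphi_j(v,y)+4\varepsilon(\langle b_{j-1},u\rangle-\tfrac18)\big\}\quad(j\ge2).$$

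Agents in $I_j$ have $f_i=F_j$, and the remaining agents have $f_i=0$. The coupled constraints are

$$\frac1{64}\sum_{i\in I_j}v_i-\sum_{i\in I_{j+1}}u_i=0,\qquad j=1,\dots,J-1.\tag{6}$$

If $J=1$, we use the trivial constraint $0=0$. Denote the multiplier blocks by $\lambda^{(j)}$, with $\lambda^{(0)}=\lambda^{(J)}=0$. All agents in $I_j$ have the same Lagrangian

$$F_j(u,v,y)-\langle\lambda^{(j-1)},u\rangle+\tfrac1{64}\langle\lambda^{(j)},v\rangle.\tag{7}$$

*Step 2: admissibility.* The minimum of $\varphi_j$ is $-2\varepsilon$. It is attained at $(b_j,y_j^*)$, where $y_j^*=2\varepsilon(e_{j,1},\dots,e_{j,M})$. Giving each agent in $I_j$ the point $(b_{j-1},b_j,y_j^*)$, with $b_0=0$, satisfies (6).

Take $\lambda^{*(j)}=4\varepsilon b_j$ for $1\le j<J$. Keeping only the affine piece of $F_j$ that contains $b_j$, we bound (7) from below by a constant plus $\langle\lambda^{*(j)}/64-\varepsilon b_j,v\rangle$. The chosen point minimizes this bound and attains equality in it. Thus $\lambda^*$ is a multiplier, and $\|\lambda^*\|\le4\varepsilon\sqrt J\le1/2$.

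The local sets lie in the ball of radius $3$, the $f_i$ are $2$-Lipschitz, and the $\theta_i$ are linear maps of norm at most $1$. Hence the problem with sets $\Omega_i/3$ and functions $f_i(3\,\cdot)/6$, $\theta_i(3\,\cdot)/6$ satisfies Assumption 3.1. This scaling preserves multipliers and divides $\mathcal W$ by $6$. We continue with the unscaled problem.

*Step 3: a small gap reveals $b_J$.* Suppose $\mathcal W(\boldsymbol x,\lambda)\le\varepsilon/16$ for some $\lambda\in\hat\Theta$. Let $(\bar u_j,\bar v_j,\bar y_j)$ be the average of $x_i$ over $I_j$. By convexity, it minimizes (7) to within $\varepsilon/16$.

Block $j$ of $\bar\theta(\boldsymbol x)$ is $(N_{j+1}/N)(\bar v_j-\bar u_{j+1})$. Lemma 3.2 and (5) therefore give

$$\|\bar v_j-\bar u_{j+1}\|\le1/8,\qquad j<J.\tag{8}$$

In particular, $\bar u_{j+1}$ can be moved a distance $1/2$ in the direction of $\lambda^{(j)}$. This lowers the Lagrangian of group $j+1$ by at least $(\|\lambda^{(j)}\|-4\varepsilon)/2$. Consequently $\|\lambda^{(j)}\|\le5\varepsilon$.

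We show by induction that $\langle b_j,\bar v_j\rangle\ge3/4$. For $j\ge2$, the induction hypothesis and (8) give $\langle b_{j-1},\bar u_j\rangle\ge5/8$. Since $\varphi_j\ge-2\varepsilon$, the function $F_j(\bar u_j,\cdot,\cdot)$ then equals $\varphi_j$ plus a constant. For $j=1$ this holds by definition. Comparing with the point $(\bar u_j,b_j,y_j^*)$ in (7) yields

$$\varepsilon(1-\langle b_j,\bar v_j\rangle)\le\varphi_j(\bar v_j,\bar y_j)+2\varepsilon\le\frac\varepsilon{16}+\frac{2\|\lambda^{(j)}\|}{64}\le\frac\varepsilon4 .$$

This completes the induction, so

$$\langle b_J,\bar v_J\rangle\ge3/4.\tag{9}$$

*Step 4: $b_J$ stays hidden.* Number the hidden vectors in the order

$$e_{1,1},\dots,e_{1,M},\,b_1,\,e_{2,1},\dots,e_{J,M},\,b_J .$$

The index of $b_J$ is $J(M+1)\ge K+1$. Give each affine piece of $F_j$ the largest index of a hidden vector occurring in it, and give the zero piece index $0$. The oracle returns the gradient of the active piece of least index.

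Call $(u,v,y)$ *blind* to $e_{j,t}$ if $|\langle e_{j,t},y^{(t)}\rangle|<\zeta/2$. Call it blind to $b_j$ if $|\langle b_j,u\rangle|<1/8$ and $|\langle b_j,v\rangle|<1/8$. We claim that no piece of index greater than $k$ is active at a point blind to all vectors of index at least $k$. Let the $k$th vector be $e_{j_0,t}$ or $b_{j_0}$, and consider $F_j$.

- If $j<j_0$, or if the $k$th vector is $b_j$, then $F_j$ has no piece of index greater than $k$.
- If $j>j_0$, then $\varphi_j<0$ and $\langle b_{j-1},u\rangle<1/8$. Only the zero piece is active.
- If the $k$th vector is $e_{j,t}$, its term in $\varphi_j$ exceeds $-(t+\frac12)\zeta\ge-\frac34\varepsilon$. The terms with $t'>t$ are below $-(t+\frac12)\zeta$, and the last term is below $-\frac78\varepsilon$.

This proves the claim.

Now consider a truncated run, in which round $k$ is answered using only pieces of index at most $k$. Regard the output as the queries of round $K+1$. In this run, the queries of round $k$ are independent of the vectors of index at least $k$. By Lemma 2.2, the probability that some query fails to be blind to one of these vectors is at most

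$$N(K+1)J\big(2Me^{-m'\zeta^2/32}+4e^{-m/512}\big)\le\tfrac12 .$$

Outside this event, the claim shows by induction on $k$ that the true and truncated runs coincide. Every output $x_i$ is then blind to $b_J$, so (9) fails. By Step 3, $\mathcal W(\boldsymbol x,\lambda)>\varepsilon/16$ for all $\lambda\in\hat\Theta$.

Averaging over the hidden vectors gives one fixed problem on which this happens with probability at least $1/2$. After scaling, the gap exceeds $\varepsilon/96$. The theorem follows from (4) and $J\ge\ln\nu/(4\ln64)$. □

**Remark 4.2.** The groups can only work one after another, so each has $K/J$ rounds for its own task. Their sizes decrease geometrically, which prevents a group from substantially moving its predecessor's decision through the price. The problems also satisfy the Slater condition of [16], at $\boldsymbol x=0$.

### 4.2. Lazy subgradients

Subgradients at nearby points may differ greatly, so an iteration driven by them need not come to rest. We instead change the current vector only when its certified error would exceed a tolerance.

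Let $\phi$ be convex on $X$ and let $\delta>0$. Take arbitrary points $y[1],y[2],\ldots\in X$ and subgradients $v[k]\in\partial\phi(y[k])$ with $\|v[k]\|\le G$. Set $s[1]=v[1]$ and $r[1]=0$. For $k\ge2$, define

$$\begin{aligned}\tilde r&=r[k-1]+\langle v[k]-s[k-1],\,y[k]-y[k-1]\rangle,& t&=1-\frac{\delta}{\max\{\tilde r,\delta\}},\\ s[k]&=(1-t)s[k-1]+t\,v[k],& r[k]&=(1-t)\tilde r.\end{aligned}\tag{10}$$

**Theorem 4.3.** For all $k$, we have $\|s[k]\|\le G$ and $s[k]\in\partial_\delta\phi(y[k])$. For $k\ge2$,

$$\langle s[k]-s[k-1],\,y[k]-y[k-1]\rangle\ge\frac\delta{4G^2}\|s[k]-s[k-1]\|^2.\tag{11}$$

P r o o f. The norm bound holds because $t\in[0,1)$. Also $r[k]=\min\{\tilde r,\delta\}\le\delta$.

Suppose $s[k-1]\in\partial_{r[k-1]}\phi(y[k-1])$, which is true for $k=2$. Combining this with

$$\phi(y[k-1])\ge\phi(y[k])+\langle v[k],y[k-1]-y[k]\rangle$$

gives $s[k-1]\in\partial_{\tilde r}\phi(y[k])$. Taking the convex combination with $v[k]$ gives $s[k]\in\partial_{r[k]}\phi(y[k])$.

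If $t=0$, both sides of (11) vanish. Otherwise

$$\langle v[k]-s[k-1],y[k]-y[k-1]\rangle\ge\tilde r-\delta=t\tilde r\ge t\delta.$$

The left side of (11) is then at least $t^2\delta$, while $\|s[k]-s[k-1]\|\le2Gt$. □

**Remark 4.4.** Inequality (11) has no additive error, although it holds only for consecutive points. This is enough to make the movement of the whole network decay geometrically, while each agent keeps its own subgradient error at most $\delta$.

### 4.3. Algorithm design and convergence results

Give agent $i$ an allocation $z_i\in\mathbb R^{p+q}$, and define

$$\xi_i=(x_i,z_i)\in X_i:=\Omega_i\times\{z:\|z\|\le3\},\qquad\phi_i(x,z)=f_i(x)+\sigma(\theta_i(x)-z).$$

The function $\phi_i$ is a maximum of convex functions. If $\mu\in\hat\Theta$ attains $\sigma(\theta_i(x)-z)$, then

$$\big(f_i'(x)+\theta_i'(x)^\top\mu,\ -\mu\big)\in\partial\phi_i(x,z).\tag{12}$$

This vector has norm at most $G=\sqrt5$, so $\phi_i$ is $\sqrt5$-Lipschitz. Moreover,

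$$\phi_i(x,z)+\langle\lambda,z\rangle\ge\mathcal L_i(x,\lambda),\qquad\forall\lambda\in\hat\Theta.\tag{13}$$

Agent $i$ also holds unconstrained variables $w_i,\lambda_i\in\mathbb R^{p+q}$. We write $\boldsymbol\eta=(\boldsymbol\xi,\boldsymbol w,\boldsymbol\lambda)$.

---

**Algorithm 1** Distributed anchored algorithm with lazy subgradients

**Input:** $K$; $\ T=\lfloor K/(3+\ln\nu)\rfloor$; $\ \alpha=\sqrt{2/T}$; $\ \beta_k=2/\min\{k+1,T\}$.

**Initialization:** $\boldsymbol\eta[1]=0$.

**For** $k=1,\dots,K$, each agent $i$ performs the following steps.

1. Set $(\hat\xi_i,\hat w_i,\hat\lambda_i)=(1-\beta_k)(\xi_i[k],w_i[k],\lambda_i[k])$.
2. Evaluate (12) at $\hat\xi_i$. Obtain $s_i[k]$ from (10), with $y[k]=\hat\xi_i$ and $\delta=20\alpha$.
3. Set $\xi_i[k+1]=P_{X_i}\big(\hat\xi_i-\alpha s_i[k]-\alpha(0,\hat\lambda_i)\big)$.
4. Set $w_i[k+1]=\hat w_i-(L\hat{\boldsymbol\lambda})_i$.
5. Set $\lambda_i[k+1]=\hat\lambda_i+\alpha(2z_i[k+1]-\hat z_i)+\big(L(2\boldsymbol w[k+1]-\hat{\boldsymbol w})\big)_i$.

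**Final step:** With the hatted variables of iteration $K$, compute $\bar\lambda=\mathrm{av}(\hat{\boldsymbol\lambda})$, $\ \lambda^\circ=P_{\hat\Theta}(\bar\lambda)$, and

$$\Gamma_i=20\alpha+\frac8\alpha\|\hat\xi_i-\xi_i[K+1]\|+6\|\hat\lambda_i-\bar\lambda\|.$$

If $\Gamma_i\le280\alpha$, set $x_i^\circ=x_i[K+1]$. Otherwise obtain $x_i^\circ$ by applying the method of Lemma 2.1 to $\mathcal L_i(\cdot,\lambda^\circ)$, with $G=2$.

**Output:** $(\boldsymbol x^\circ,\lambda^\circ)$.

---

**Theorem 4.5.** Let Assumption 3.1 hold and let $K\ge3\tau^2(3+\ln\nu)$. Then:

1) $\|\boldsymbol\eta[k]\|\le19\sqrt N$ for all $k$, and $\|\boldsymbol\eta[K+1]-\boldsymbol\eta[K]\|\le\alpha^2\sqrt{N/\nu}$.

2) The average of the $\Gamma_i$ is at most $280\alpha$, and fewer than $N/\nu$ agents have $\Gamma_i>280\alpha$.

3) The output satisfies

$$\mathcal W(\boldsymbol x^\circ,\lambda^\circ)\le3920\,\alpha\le2\cdot10^4\sqrt{\frac{\ln\nu}K}.$$

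P r o o f. The hypothesis gives $T\ge2\tau^2$. Hence $\alpha\tau\le1$ and, by (1), $\alpha\le1/4$. Also $\alpha^2\le\beta_k\le1$, and $\hat\xi_i\in X_i$ because $0\in X_i$.

1) Define the linear maps

$$H\boldsymbol\eta=\big(\boldsymbol\xi-(0,\alpha\boldsymbol\lambda),\ \boldsymbol w-L\boldsymbol\lambda,\ \boldsymbol\lambda-\alpha\boldsymbol z-L\boldsymbol w\big),\qquad Q\boldsymbol\eta=\big((0,\alpha\boldsymbol\lambda),\ L\boldsymbol\lambda,\ -\alpha\boldsymbol z-L\boldsymbol w\big).$$

The map $Q$ is skew-symmetric and $H$ is symmetric. Since $\alpha,\|L\|\le1/4$,

$$\tfrac12\|\boldsymbol\eta\|^2\le\|\boldsymbol\eta\|_H^2:=\langle H\boldsymbol\eta,\boldsymbol\eta\rangle\le\tfrac32\|\boldsymbol\eta\|^2 .$$

Write $\hat{\boldsymbol\eta}[k]=(1-\beta_k)\boldsymbol\eta[k]$, and extend $\boldsymbol s[k]$ by zeros in the $\boldsymbol w$ and $\boldsymbol\lambda$ components. Steps 3–5 say that, for every $\boldsymbol\eta$ with $\xi_i\in X_i$ for all $i$,

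$$\big\langle H(\hat{\boldsymbol\eta}[k]-\boldsymbol\eta[k+1])-\alpha\boldsymbol s[k]-Q\boldsymbol\eta[k+1],\ \boldsymbol\eta[k+1]-\boldsymbol\eta\big\rangle\ge0.\tag{14}$$

We shall twice use the implication

$$\langle H(a-b),b\rangle\ge\alpha\langle c,b\rangle\ \Longrightarrow\ \|b\|_H^2\le\|a\|_H^2-2\alpha\langle c,a\rangle+2\alpha^2\|c\|^2.\tag{15}$$

It follows from $2\langle H(a-b),b\rangle=\|a\|_H^2-\|b\|_H^2-\|a-b\|_H^2$ and $2\alpha\langle c,a-b\rangle\le\frac12\|a-b\|^2+2\alpha^2\|c\|^2$.

*Boundedness.* Define $\boldsymbol\eta^*$ by

$$\xi_i^*=\big(x_i^*,\ \theta_i(x_i^*)-\bar\theta(\boldsymbol x^*)\big),\qquad\boldsymbol w^*=-\alpha L^\dagger\boldsymbol z^*,\qquad\lambda_i^*=\lambda^*.$$

Then $\|z_i^*\|,\|w_i^*\|\le2$, so $\|\boldsymbol\eta^*\|_H^2\le15N$. Since $\mathrm{av}(\boldsymbol z^*)=0$, we have $Q\boldsymbol\eta^*=((0,\alpha\boldsymbol\lambda^*),0,0)$.

Feasibility and complementarity give equality in (13) at $(\xi_i^*,\lambda^*)$. Thus $\xi_i^*$ minimizes $\phi_i+\langle\lambda^*,z\rangle$ on $X_i$. By Theorem 4.3, the vector $c_i=s_i[k]+(0,\lambda^*)$ satisfies $\langle c_i,\hat\xi_i-\xi_i^*\rangle\ge-20\alpha$ and $\|c_i\|^2\le8$.

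Take $\boldsymbol\eta=\boldsymbol\eta^*$ in (14) and use the skew-symmetry of $Q$. Applying (15) with $a=\hat{\boldsymbol\eta}[k]-\boldsymbol\eta^*$ and $b=\boldsymbol\eta[k+1]-\boldsymbol\eta^*$ gives

$$\|\boldsymbol\eta[k+1]-\boldsymbol\eta^*\|_H^2\le\|\hat{\boldsymbol\eta}[k]-\boldsymbol\eta^*\|_H^2+56\alpha^2N\le(1-\beta_k)\|\boldsymbol\eta[k]-\boldsymbol\eta^*\|_H^2+71\beta_kN.$$

By induction, $\|\boldsymbol\eta[k]-\boldsymbol\eta^*\|_H^2\le71N$. Therefore $\|\boldsymbol\eta[k]\|_H\le B:=13\sqrt N$ and $\|\boldsymbol\eta[k]\|\le19\sqrt N$.

*Movement.* Add (14) at iteration $k$, tested at $\boldsymbol\eta[k]$, to (14) at iteration $k-1$, tested at $\boldsymbol\eta[k+1]$. The terms in $Q$ cancel. We obtain the hypothesis of (15) with

$$a=\hat{\boldsymbol\eta}[k]-\hat{\boldsymbol\eta}[k-1],\qquad b=\boldsymbol\eta[k+1]-\boldsymbol\eta[k],\qquad c=\boldsymbol s[k]-\boldsymbol s[k-1].$$

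By (11), $\langle c,a\rangle\ge\alpha\|c\|^2$, so $\|b\|_H\le\|a\|_H$. Hence $D_k:=\|\boldsymbol\eta[k+1]-\boldsymbol\eta[k]\|_H$ satisfies

$$D_1\le B,\qquad D_k\le(1-\beta_k)D_{k-1}+(\beta_{k-1}-\beta_k)B .$$

For $k\le T-1$, induction gives $D_k\le2B/k$. For $k\ge T$, we have $\beta_{k-1}=\beta_k=\alpha^2$. Since $\alpha^2(K-T)\ge4+2\ln\nu$,

$$D_K\le\frac{2B}{T-1}e^{-\alpha^2(K-T)}\le26e^{-4}\nu^{-2}\alpha^2\sqrt N .$$

As $26\sqrt2\,e^{-4}<1$, this proves 1).

2) Let $\|\boldsymbol v\|_\diamond$ be the least $c$ for which

$$\boldsymbol v=\boldsymbol v'+\boldsymbol v'',\qquad\|\boldsymbol v'\|_\infty\le c,\qquad\|\boldsymbol v''\|\le c\sqrt{N/\nu}.$$

This is a norm, and $\|L^\dagger\boldsymbol v\|_\diamond\le\tau\|\boldsymbol v\|_\diamond$.

From now on, hats refer to iteration $K$, and the superscript $+$ denotes the iterate $K+1$. By 1),

$$\boldsymbol d:=\hat{\boldsymbol\eta}-\boldsymbol\eta^+=\alpha^2(\boldsymbol\varrho-\boldsymbol\eta[K])\quad\text{for some }\boldsymbol\varrho\text{ with }\|\boldsymbol\varrho\|\le\sqrt{N/\nu}.\tag{16}$$

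Denoting the components of $\boldsymbol d$ by superscripts, Steps 4 and 5 read

$$L\hat{\boldsymbol\lambda}=\boldsymbol d^w,\qquad\alpha(2\boldsymbol z^+-\hat{\boldsymbol z})+L(\hat{\boldsymbol w}-2\boldsymbol d^w)=-\boldsymbol d^\lambda.\tag{17}$$

Put $c_w=\|\boldsymbol w[K]\|_\diamond$ and $c_\lambda=\|\boldsymbol\lambda[K]^\perp\|_\diamond$. We have $\mathrm{av}(\boldsymbol w[k])=0$ for all $k$, and $\|2\boldsymbol z^+-\hat{\boldsymbol z}\|_\infty\le9$. Apply $L^\dagger$, which annihilates constant vectors, to (17). With (16) and $\alpha\tau\le1$, this gives

$$\begin{aligned}(1-\alpha^2)c_\lambda&=\|\hat{\boldsymbol\lambda}^\perp\|_\diamond\le\alpha(1+c_w),\\(1-\alpha^2)c_w&\le2\alpha^2(1+c_w)+9+\alpha(1+c_\lambda).\end{aligned}$$

Since $\alpha\le1/4$, these inequalities imply $c_w\le13$, and then $\|\hat{\boldsymbol\lambda}^\perp\|_\diamond\le14\alpha$. Equation (16) also gives $\|\boldsymbol d^\xi\|_\diamond\le(1+\sqrt{10})\alpha^2\le4.5\alpha^2$. Consequently there are $b_i\geq0$ with

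$$\Gamma_i\le140\alpha+b_i,\qquad\sum_ib_i^2\le(120\alpha)^2N/\nu .$$

Both statements in 2) follow.

3) We always have $\mathcal W\le6$, so we may assume $\alpha\le1/50$. Put $\kappa=280\alpha$. By (16), $\|\boldsymbol d\|\le20\alpha^2\sqrt N$. Averaging the second equation of (17) gives

$$\|\mathrm{av}(\boldsymbol z^+)\|=\|\mathrm{av}(\boldsymbol d^z)-\mathrm{av}(\boldsymbol d^\lambda)/\alpha\|\le25\alpha.\tag{18}$$

Fix $\xi=(x,z)\in X_i$. The projection in Step 3 and Theorem 4.3 give, respectively,

$$\langle s_i[K]+(0,\hat\lambda_i),\xi_i^+-\xi\rangle\le\frac{2\sqrt{10}}\alpha\|d_i^\xi\|,$$

$$\phi_i(\xi_i^+)-\phi_i(\xi)\le\langle s_i[K],\xi_i^+-\xi\rangle+20\alpha+2\sqrt5\|d_i^\xi\|.$$

Combining these and using $\|z_i^+-z\|\le6$, we obtain

$$\phi_i(\xi_i^+)+\langle\bar\lambda,z_i^+\rangle\le\phi_i(x,z)+\langle\bar\lambda,z\rangle+\Gamma_i.\tag{19}$$

Let $\psi(y)=\sigma(y)-\langle\bar\lambda,y\rangle$, a sublinear function. Let $y_0=\bar\theta(\boldsymbol x^+)-\mathrm{av}(\boldsymbol z^+)$, so that $\|y_0\|\le3/2$ by (18). In (19), take $x=x_i^+$ and $z=\theta_i(x_i^+)-y$ with $\|y\|\le2$. Averaging over $i$ and using convexity and 2) yields

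$$\psi(y_0)\le\psi(y)+\kappa,\qquad\|y\|\le2.\tag{20}$$

If $\bar\lambda\ne\lambda^\circ$, the unit vector $e$ along $\bar\lambda-\lambda^\circ$ satisfies $\psi(e)=-\|\bar\lambda-\lambda^\circ\|$. Taking $y=y_0+e/2$ in (20) therefore gives

$$\|\bar\lambda-\lambda^\circ\|\le2\kappa.\tag{21}$$

Next take $z=\theta_i(x)$ in (19). By (13) and (21),

$$\mathcal L_i(x_i^+,\lambda^\circ)\le\mathcal L_i(x,\lambda^\circ)+8\kappa+\Gamma_i,\qquad\forall x\in\Omega_i.$$

Every agent that keeps $x_i^+$ thus has $\Delta_i\le9\kappa$. Every other agent has $\Delta_i\le2/\sqrt K\le2\alpha$ by Lemma 2.1.

It remains to bound $\Delta_0$. The function $y\mapsto\sigma(y)-\langle\lambda^\circ,y\rangle$ is $2$-Lipschitz. By (20) with $y=0$ and by (21), its value at $y_0$ is at most $4\kappa$. By 2), no agent changes its decision in the final step if $N\le K$, and fewer than $N/K$ do so otherwise. Hence

$$\|\bar\theta(\boldsymbol x^\circ)-y_0\|\le25\alpha+2/K\le26\alpha,$$

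and $\Delta_0\le4\kappa+52\alpha\le5\kappa$. Altogether $\mathcal W\le14\kappa=3920\alpha$. Finally, $\alpha^2\le4(3+\ln\nu)/K\le25\ln\nu/K$. □

**Remark 4.6.**

1) Each iteration uses one oracle call per agent and two exchanges of $p+q$ numbers between neighbors. The final average takes at most $\tau/2$ exchanges along a breadth-first spanning tree. In total there are at most $2K$ oracle rounds and $3K$ communication rounds.

2) Apply Theorem 4.1 with $2K$ rounds. For every connected graph and every $K$ as in Theorem 4.5, the optimal worst-agent gap over the class of Assumption 3.1, with unrestricted dimensions, is $\Theta(\sqrt{\ln\min\{N,K\}/K})$. We have not optimized the constants.

3) If $N\le K$, the final step can be omitted. In this case $\boldsymbol x^\circ$ is the last iterate, and every $P_{\hat\Theta}(\hat\lambda_j)$ is within $47\alpha$ of $\lambda^\circ$. Since $\mathcal W$ is $3$-Lipschitz in $\lambda$, the same rate holds at each agent's own price.

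## 5. EXAMPLE

This section shows analytically that the averaged output of the algorithm in [16] does not enjoy such a guarantee. Fix its parameter $\gamma>0$. Its stepsizes satisfy $\gamma/(2\sqrt k)\le\alpha_k\le\gamma/\sqrt k$. Starting from zero, it computes

$$x_i[k+1]=P_{\Omega_i}\Big(-\alpha_k\sum_{l\le k}\big(f_i'(x_i[l])+\theta_i'(x_i[l])^\top\lambda_i[l]\big)\Big),$$

$$\lambda_i[k+1]=P_{\hat\Theta}\Big(\alpha_k\sum_{l\le k}\big(\theta_i(x_i[l])+(L\boldsymbol w[l])_i\big)\Big).$$

Bars denote running averages in this section. We use the complete graph with $a_{ij}=1/(8N)$, on which [16] restricts $w_i$ to a ball of radius $O(\sqrt N)$.

Let $K$ be a multiple of $2^{16}$ with $\omega:=1/(4\gamma\sqrt K)\le1/2$. Take one equality constraint, $\Omega_i=\hat\Theta=[-1,1]$, and

$$f_1(x)=-2^{-9}x,\quad h_1(x)=x;\qquad f_i=0,\quad h_i(x)=\omega(x+\tfrac12)\quad(i\ge2).$$

For large $N$, Assumption 3.1 holds with $\lambda^*=0$.

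The agents $i\ge2$ have identical iterates. Thus $|(L\boldsymbol w)_2|=|w_2-w_1|/(8N)\le\omega/8$ for large $N$. For $k\le K$, we have $|x_2[k+1]|\le\gamma\sqrt k\,\omega\le1/4$. Each summand in the update of $\lambda_2$ therefore lies in $[\omega/8,\omega]$, and

$$\tfrac1{64}\sqrt{k/K}\le\lambda_2[k+1]\le\tfrac14\sqrt{k/K}.$$

With $k_1=2^{-16}K$, it follows that $\bar\lambda_2[k_1]\le2^{-10}$ and $\bar\lambda_2[K]\ge2^{-8}$.

At price $\lambda$, the gap of agent 1 is $\Delta_1=(\lambda-2^{-9})x_1+|\lambda-2^{-9}|$. If $\bar x_1[k_1]\le0$, this gap is at least $2^{-10}$ at time $k_1$. Otherwise $1+\bar x_1[K]\ge2^{-16}$, and the gap is at least $2^{-25}$ at time $K$.

Hence the supremum of $\mathcal W(\bar{\boldsymbol x}[k],\bar\lambda_2[k])$ over all $N$ and all admissible problems does not tend to zero as $k\to\infty$. On the same graphs, Algorithm 1 achieves $O(\sqrt{\ln K/K})$ uniformly in $N$.

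## 6. CONCLUSION

We determined the cost of making every agent nearly optimal in nonsmooth convex optimization with coupled constraints. For bounded data, unrestricted dimensions and $K$ above a graph-dependent threshold, the optimal worst-agent gap has order $\sqrt{\ln\min\{N,K\}/K}$, and a distributed algorithm attains it. The lower bound uses a number of constraints that grows with $N$ and $K$, so it remains open whether the logarithmic factor is necessary for a fixed number of constraints. The best threshold in terms of the graph is also open.

## REFERENCES

[1] S. Bubeck: Convex optimization: Algorithms and complexity. Found. Trends Mach. Learn. *8* (2015), 231–357.

[2] Y. Cai and W. Zheng: Last-iterate convergence of anchored gradient descent. arXiv:2604.12235, 2026.

[3] L. Condat: A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl. *158* (2013), 460–479.

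[4] J. Diakonikolas and C. Guzmán: Lower bounds for parallel and randomized convex optimization. J. Mach. Learn. Res. *21* (2020), 1–31.

[5] B. Halpern: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. *73* (1967), 957–961.

[6] J.-B. Hiriart-Urruty: Lipschitz $r$-continuity of the approximate subdifferential of a convex function. Math. Scand. *47* (1980), 123–134.

[7] W. Hoeffding: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. *58* (1963), 13–30.

[8] K. C. Kiwiel: An aggregate subgradient method for nonsmooth convex minimization. Math. Program. *27* (1983), 320–341.

[9] S. Liang, L. Wang, and G. Yin: Distributed dual subgradient algorithms with iterate-averaging feedback for convex optimization with coupled constraints. IEEE Trans. Cybernetics *51* (2021), 2529–2539.

[10] C. Liu, H. Li, and Y. Shi: A unitary distributed subgradient method for multi-agent optimization with different coupling sources. Automatica *114* (2020), 108834.

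[11] A. Nemirovski: On parallel complexity of nonsmooth convex optimization. J. Complexity *10* (1994), 451–463.

[12] Y. Nesterov: Primal-dual subgradient methods for convex problems. Math. Program. *120* (2009), 221–259.

[13] I. Notarnicola and G. Notarstefano: Constraint-coupled distributed optimization: A relaxation and duality approach. IEEE Trans. Control Network Syst. *7* (2020), 483–492.

[14] R. T. Rockafellar: Network Flows and Monotropic Optimization. Wiley, New York 1984.

[15] S. Sabach and S. Shtern: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. *27* (2017), 640–660.

[16] Z. Tu and S. Liang: Distributed dual averaging algorithm for multi-agent optimization with coupled constraints. Kybernetika *60* (2024), 427–445.

[17] B. C. Vũ: A splitting algorithm for dual monotone inclusions involving cocoercive operators. Adv. Comput. Math. *38* (2013), 667–681.

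[18] D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov: Complexity of decentralized optimization with mixed affine constraints. arXiv:2602.04479, 2026.

[19] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev: Decentralized optimization with coupled constraints. arXiv:2407.02020, 2024.
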